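# The Exact Price of Efficiency in Robust Data Summarization: A Universal Attack and a Matching Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trustworthy summarizer should lose little utility when its objective is slightly perturbed. Exhaustive search has this property. We show that no efficient approximation algorithm for DR-submodular maximization has it, and we determine the unavoidable loss exactly. Let
$$\kappa^*=\min_{0\le\beta\le1}(2-\beta)^{-\beta}=0.8151\ldots$$
We construct a distribution over pairs of monotone DR-submodular objectives that differ everywhere by a polynomially small fraction of the optimum. When given the perturbed objective, every summarizer keeps at most a $\kappa^*+\zeta$ fraction of its own clean utility, for any fixed $\zeta>0$. This holds even with $\exp(n^c)$ queries and an approximation ratio of only $n^{-c}$, where $c=c(\zeta)>0$. We then give a polynomial-time constant-factor summarizer that keeps a $\kappa^*-\zeta$ fraction under every small perturbation. The same threshold holds for $m$-weakly monotone submodular set functions, for every $m\in(0,1]$.

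## I. Introduction

A data summarizer decides what the rest of a learning pipeline sees. Its objective is built from features or similarity scores that an adversary may be able to influence. A basic security question is therefore how much damage a very small change of the objective can do.

Lian et al. [1] study this threat for weakly monotone DR-submodular objectives. In their protocol the summarizer runs on a perturbed objective, and its output is scored under the clean one. The relative drop from the unperturbed run is called the *attack intensity*, and their defense is meant to reduce it. They measure this drop experimentally. Their theorems concern different quantities, namely min-max and max-min values of the perturbed objective.

An exact maximizer loses at most twice the size of the perturbation. An approximation algorithm may lose much more, because a tiny change can move it from an optimal solution to one that barely meets its guarantee. With the best ratio $1-1/e$ [2], [3], that guarantee protects only a $0.632$ fraction of the clean utility. One might hope that randomization, smoothing or robust optimization brings the fraction close to $1$, at least if a worse ratio is accepted. To our knowledge, no earlier result excluded this.

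We show that the best possible fraction is $\kappa^*=0.8151\ldots$. An attack intensity of about $18.5\%$ is thus forced by efficiency alone.

**Contributions.**

- We give one attack distribution that works against all summarizers with a nontrivial ratio and a limited number of value and gradient queries (Theorem 1). The attacker neither knows nor queries the summarizer.
- For summaries of size $k$, a perturbation of relative size $k^{-1+\varepsilon}$ already causes a constant loss (Corollary 2).
- We give a matching defense over any down-closed convex set (Theorem 2). Its approximation ratio is a constant that depends on the distance to $\kappa^*$.
- We transfer both results to $m$-weakly monotone set functions (Corollary 4).

## II. Related Work

### A. Attacks and Robust Submodular Optimization

Convex-submodular min-max problems were studied in [4], and max-min problems in [5]. Lian et al. [1] treat both for continuous objectives, using the monotonicity ratio of [6]. These guarantees compare an algorithm with an optimum. They do not compare two runs of the same algorithm. Hardness under adversarial noise [7] relies on noise that destroys submodularity. Both of our objectives are monotone, DR-submodular and given exactly, so each admits a $(1-1/e)$-approximation.

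### B. Stability of Approximation Algorithms

Sensitivity [8], Lipschitz continuity [9] and consistency [10], [11] limit how much the *solution* changes. We let the solution change freely and ask only that its *value* be stable. For objectives of known scale, private greedy [12] is stable under perturbations of relative size about $k^{-3/2}$, so an attack needs an inverse-polynomial budget. Bubeck et al. [13] proposed computational limits as a cause of adversarial examples in classification.

The closest work is by Dughmi and Vondrák [14]. They rule out efficient approximation algorithms that nearly maximize over a fixed range of distributions. Such algorithms are stable, so their theorem excludes one way of obtaining stability. Its proof depends on the fixed range, and Theorem 1 makes no such assumption. For coverage functions, convex rounding [15] does give a stable algorithm.

### C. Techniques Used

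Hiding a random subset from an oracle is the idea behind the symmetry gap [16], and amplification over nested levels appears in [14]. Our defense uses the Poisson transform of [15]. It also uses gradients averaged along a ray, as in non-oblivious search [17], [18], and an inequality of the linearizable form of [19]. Averaging over budgets was studied for another purpose in [20]. The new ingredients are the two-phase function of Lemma 1, the chain of instances built from it, and the matching inequality of Lemma 3.

**Table I.** Fraction of clean utility kept under a vanishing perturbation.

| Ref. | Role | Setting | Fraction kept |
|---|---|---|---|
| Exhaustive search | Defense | Exponentially many queries | $1$ |
| [15] | Defense | Coverage objectives | $1$ |
| [1], [2] | Approximation | $m$-weakly monotone | $\ge m(1-1/e)$ |
| [14] | Hardness | Fixed-range algorithms only | No general bound |
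| Theorem 1 | Attack | All efficient summarizers | $\le\kappa^*+\zeta$ |
| Theorem 2 | Defense | Polynomial time, constant ratio | $\ge\kappa^*-\zeta$ |

## III. Preliminaries

### A. Basic Notation and Structural Properties

Let $\mathcal X\subseteq[0,1]^n$ be compact, convex and down-closed, and let $\mathrm{OPT}(F)=\max_{x\in\mathcal X}F(x)$. Write $|x|=\sum_ix_i$ and $\mathcal X_k=\{x\in[0,1]^n:|x|\le k\}$.

A continuously differentiable $F$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. It is then concave along non-negative directions, so for $y\ge0$,
$$\langle\nabla F(x+y),y\rangle\le F(x+y)-F(x)\le\langle\nabla F(x),y\rangle.\tag{1}$$

**Definition 1.** The class $\mathcal F(\mathcal X)$ consists of the DR-submodular functions $F$ on $[0,1]^n$ with $F(0)=0$ and $0\le\partial_iF\le\mathrm{OPT}(F)$ for all $i$.

The upper bound says that no single item is worth more than the optimum. It holds for the multilinear extension of a monotone submodular function when singletons are feasible. A set function $f\ge0$ is *$m$-weakly monotone* if $f(S')\ge mf(S)$ whenever $S\subseteq S'$.

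The function $\beta\ln(2-\beta)$ is strictly concave on $[0,1]$ and vanishes at both ends. Its maximizer $\beta^*\approx0.545$ satisfies
$$\ln(2-\beta^*)=\frac{\beta^*}{2-\beta^*},\qquad\kappa^*=(2-\beta^*)^{-\beta^*}.\tag{2}$$

### B. Threat Model and Attack Surface

A *summarizer* $A$ is a randomized algorithm that outputs a point $A(F)\in\mathcal X$. It accesses $F$ through adaptive queries, each returning $F(x)$ and $\nabla F(x)$ exactly at a point of $[0,1]^n$. It has *ratio* $\alpha$ if $\mathbb E F(A(F))\ge\alpha\,\mathrm{OPT}(F)$ for all $F\in\mathcal F(\mathcal X)$.

**Definition 2.** A pair $(F,F^{\rm att})$ of functions in $\mathcal F(\mathcal X)$ is *$\delta$-admissible* if $\|F-F^{\rm att}\|_\infty\le\delta\,\mathrm{OPT}(F)$. The norm is taken over the whole cube.

Under attack, the summarizer sees only $F^{\rm att}$, and its output is scored by $F$. Any smoothing or robust optimization that it performs through the oracle counts as part of $A$.

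### C. Attack and Defense Formulations

The *retention* of $A$ on a pair is
$$\frac{\mathbb E\,F(A(F^{\rm att}))}{\mathbb E\,F(A(F))},$$
which is one minus the attack intensity. We say that $A$ *retains* $\kappa$ if, for every sequence $\delta_n\to0$, its retention is at least $\kappa-o(1)$ on all $\delta_n$-admissible pairs with $\mathrm{OPT}(F)>0$. The defender wants to make $\kappa$ as large as possible.

## IV. A Universal Attack against Efficient Summarizers

We first construct a function of two variables and then build the attack from it. Full proofs are in Appendix A.

### A. A Two-Phase Function

Fix $\beta,a\in(0,1)$ and set
$$K=\frac{2-\beta}{1+(1-\beta)a},\qquad\Gamma=K^\beta,\qquad C=\frac{(1+a)^{\beta-1}}{K}.$$
Then $K>1$ and $aK<1$. Define $G$ on $\mathbb R_+^2$ by $G(u,v)=G(v,u)$ and, for $v\le u$,
$$G(u,v)=\begin{cases}(u+v/K)^\beta,&v\le aKu,\\[2pt] Cu^{\beta-1}\big((2-\beta)u+\beta v\big),&aKu<v\le u.\end{cases}\tag{3}$$

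**Lemma 1.** The function $G$ is continuous. Away from the origin it is continuously differentiable, with a non-negative and non-increasing gradient. Moreover, $0\le G(u+h,v)-G(u,v)\le h^\beta$ for all $h\ge0$.

Near either axis, $G$ depends on a single linear form. In that form the dominant variable has full weight and the other is discounted by $K$.

### B. Attack Algorithm

Take positive integers $T,k$ and a real $L\ge2$ with $LK^T\le k$. Set
$$\rho=\frac a4,\quad r=\lceil\log_Kk\rceil,\quad\theta=LK^{r+T},\quad\omega=(kK^r)^\beta,\quad B=\Gamma^T\omega,$$
and let $n\ge2k\rho^{-(r+T)}$. Let $\chi$ be the concave function with $\chi(0)=0$ whose derivative equals $1$ on $[0,B]$, falls linearly to $0$ on $[B,2B]$, and is $0$ afterwards.

Each item $i$ has a level $\ell_i\in\{0,1,2,\dots\}$. Write $\ell_i^t=\min\{\ell_i,t\}$. For $r<t\le r+T$ and $s\in\{t-1,t\}$, define the following, with congruences taken modulo $2$:
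$$U_{t,s}(x)=\theta+\sum_{i:\ \ell_i^t\equiv s}K^{\ell_i^t}x_i,\qquad V_{t,s}(x)=\sum_{i:\ \ell_i^t\not\equiv s,\ \ell_i^t\ge1}K^{\ell_i^t}x_i,$$
$$F_{t,s}(x)=\chi\Big(G\big(U_{t,s}(x),V_{t,s}(x)\big)-\theta^\beta+\frac\omega k|x|\Big).$$

> **Algorithm 1: Parity-switching attack**
>
> **Input:** the parameters above and $\Lambda\in(1,\Gamma)$.
> 1. Draw the levels independently, with $\Pr[\ell_i\ge j]=\rho^j$.
> 2. Independently draw $t\in\{r+1,\dots,r+T\}$ with probability proportional to $\Lambda^{-t}$.
> 3. Return $F=F_{t,t}$ and $F^{\rm att}=F_{t,t-1}$.

The perturbation moves the offset $\theta$ from one parity class to the other and changes the role of the level-$0$ items.

### C. Attack Guarantee and Oracle Complexity

**Theorem 1.** For every $\zeta>0$ there is $c>0$ with the following property. For all large $n$ there are $k\le n$ and a distribution over $n^{-c}$-admissible pairs in $\mathcal F(\mathcal X_k)$ such that every summarizer with ratio $n^{-c}$ and at most $\exp(n^c)$ queries satisfies
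$$\mathbb E\,F(A(F^{\rm att}))\le(\kappa^*+\zeta)\,\mathbb E\,F(A(F)).$$
The expectations are over the pair and the coins of $A$.

The distribution does not depend on $A$, so averaging gives a multi-target statement.

**Corollary 1 (Multiple targets).** Let $A_1,\dots,A_I$ be summarizers as in Theorem 1, and let $\lambda_1,\dots,\lambda_I\ge0$. Some single $n^{-c}$-admissible pair satisfies
$$\sum_j\lambda_j\,\mathbb E F(A_j(F^{\rm att}))\le(\kappa^*+\zeta)\sum_j\lambda_j\,\mathbb E F(A_j(F)).$$

**Corollary 2 (Small budgets).** Fix $\alpha,\varepsilon\in(0,1)$, and let $A$ have ratio $\alpha$ and make polynomially many queries. For all large $k$ there are $n=k^{O(1)}$ and a $k^{-1+\varepsilon}$-admissible pair in $\mathcal F(\mathcal X_k)$ with
$$\mathbb E F(A(F))-\mathbb E F(A(F^{\rm att}))=\Omega(\mathrm{OPT}(F)).$$

**Remark 1.** Suppose $A$ maximizes over a fixed range of distributions within a factor $1-\epsilon$. Then
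$$\mathbb E F(A(F^{\rm att}))\ge(1-\epsilon)\,\mathbb E F(A(F))-2\|F-F^{\rm att}\|_\infty.$$
The set-function form of Theorem 1 (Corollary 4) therefore implies [14, Theorem 4.2], and does so for every $\epsilon<1-\kappa^*$.

### D. Proof Sketch

Let $j$ be the largest integer with $0\le j\le\min\{\ell_i,s\}$ and $j\equiv s$. Put $c_i^s=K^j$, or $c_i^s=0$ if there is no such $j$. For both $t=s$ and $t=s+1$, the definitions give
$$U_{t,s}(x)+V_{t,s}(x)/K=\theta+\langle c^s,x\rangle.\tag{4}$$
By (3), wherever $V_{t,s}<aKU_{t,s}$ the function $F_{t,s}$ coincides with
$$H_s(x)=\chi\Big(\big(\theta+\langle c^s,x\rangle\big)^\beta-\theta^\beta+\frac\omega k|x|\Big),$$
which does not depend on $t$. With high probability, a summarizer never queries outside this region.

**Lemma 2.** Let $r<t\le r+T$ and $s\in\{t-1,t\}$.

(a) The functions $F_{t,s}$ and $H_s$ belong to $\mathcal F(\mathcal X_k)$, take values in $[0,2B]$, and have optimum at least $\omega$.

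(b) We have $\|F_{t,t}-F_{t,t-1}\|_\infty\le\delta\omega$, where $\delta=(2LK^T/k)^\beta$.

(c) If $A$ makes at most $Q$ queries and $p=(Q+1)e^{-aL/2}$, then
$$\big|\mathbb E F_{t,s}(A(F_{t,s}))-\mathbb E H_s(A(H_s))\big|\le2Bp.$$

Write $\sim$ for "indistinguishable" and $\approx$ for "uniformly close". Lemma 2 gives the chain
$$H_r\sim F_{r+1,r}\approx F_{r+1,r+1}\sim H_{r+1}\sim F_{r+2,r+1}\approx\cdots\sim H_{r+T}.$$
Along it the optimum grows by a factor of about $\Gamma^T$, and the summarizer's value must follow. That value can change appreciably only at the $T$ perturbations, so on average each changes it by a factor of about $\Gamma$. Finally, $\Gamma\to1/\kappa^*$ when $\beta=\beta^*$ and $a\to0$.

## V. A Matching Robust Defense

The defense ties its output value to a surrogate optimum. The surrogate is stable under perturbations and can be approximated within a factor close to $\kappa^*$. Full proofs are in Appendix B.

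### A. Multi-Scale Gradient Algorithm

For $F\in\mathcal F(\mathcal X)$, let $P(x)=F(\mathbf 1-e^{-x})$ on $\mathbb R_+^n$, with the exponential taken coordinatewise. Since $\partial_iP(x)=e^{-x_i}\partial_iF(\mathbf 1-e^{-x})$, the function $P$ is monotone and DR-submodular.

Fix $\gamma\in(0,1)$ and put $\sigma=2-\beta^*$. For $z\in\mathbb R$ define
$$w(z)=C_\gamma\,e^{\gamma z}(1+e^{\gamma z})^{-(1+2\gamma)/\gamma},\qquad b(z)=-\gamma+\frac{1+2\gamma}{1+e^{-\gamma z}}.$$
The constant $C_\gamma$ makes $\pi(z)=\max\{1,e^z\}\,w(z)$ a probability density. Differentiation gives
$$w'=-bw,\qquad-\gamma<b<1+\gamma,\qquad0<b'\le\gamma.\tag{5}$$
The surrogate averages $P$ over all budget scales:
$$\Psi_F(x)=\int P(e^zx)\,w(z)\,dz,\qquad\Psi_F^*=\max_{x\in\mathcal X}\Psi_F(x).$$
Let $\alpha_\gamma=\int(1-e^{-e^z})\,w(z)\,dz$.

> **Algorithm 2: Multi-scale stable summarizer**
>
> **Input:** $F$, $\mathcal X$, $\gamma$.
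> 1. Let $M=\max_i\partial_iF(0)$, and return $0$ if $M=0$. Set $N=\lceil(4n/(\gamma\alpha_\gamma))^2\rceil$, $\eta=1/(4M\sqrt N)$ and $x^1=0$.
> 2. For $j=1,\dots,N$, draw $z\sim\pi$ and set
> $$g^j=(2+\gamma-b(z))\min\{1,e^z\}\,\nabla P(\sigma e^zx^j),\qquad x^{j+1}=\mathrm{proj}_{\mathcal X}(x^j+\eta g^j).$$
> 3. Draw $\bar x$ uniformly from $x^1,\dots,x^N$, and draw $z\sim\pi$.
> 4. Return $\bar x$ with probability $\dfrac{P(e^z\bar x)}{\max\{1,e^z\}\,F(\bar x)}$. Otherwise, or if $F(\bar x)=0$, return $0$.

Step 4 lowers the expected value of the output to $\Psi_F(\bar x)$. This is the clean utility that the defense gives up in exchange for stability.

### B. Defense Guarantee and Oracle Complexity

**Theorem 2.** For every $\zeta\in(0,1/2)$ there is $\gamma=\Theta(\zeta)$ such that Algorithm 2 has ratio $2^{-O(1/\zeta)}$ and, for all $F,F^{\rm att}\in\mathcal F(\mathcal X)$,
$$\mathbb E\,F(A(F^{\rm att}))\ge(\kappa^*-\zeta)\,\mathbb E\,F(A(F))-2\|F-F^{\rm att}\|_\infty.$$
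It uses $2^{O(1/\zeta)}n^2$ queries and projections.

The algorithm needs no knowledge of the type or size of the attack. Theorems 1 and 2 together give the exact threshold.

**Corollary 3.** Consider summarizers for the sets $\mathcal X_k$ that have a constant ratio and make polynomially many queries. The supremum of the fractions that they retain is $\kappa^*$.

**Corollary 4 (Set functions).** Fix $m\in(0,1]$. Consider $m$-weakly monotone submodular set functions $f\ge0$ with $f(\emptyset)=0$, given by a value oracle, under the constraint $|S|\le k$. Theorem 1, the inequality of Theorem 2, and Corollary 3 all hold in this setting. For fixed $\zeta$, the defense runs in polynomial time and has ratio $m\,2^{-O(1/\zeta)}$.

**Remark 2.** The hard instances are not facility-location objectives. For those, $P$ is concave [15], and returning $\mathbf 1-e^{-x}$ for a maximizer $x$ of $P$ has ratio $1-1/e$ and retains $1$. Theorem 1 shows that some such extra structure is necessary. DR-submodularity and weak monotonicity, the properties on which the guarantees of [1] rest, do not suffice.

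### C. Proof Sketch

The conditional expectation of $g^j$ is $g(x^j)$, where
$$g(x)=\int(2+\gamma-b(z))\,e^z\,\nabla P(\sigma e^zx)\,w(z)\,dz.$$
The main step is the following inequality.

**Lemma 3.** There is $J_\gamma=1/\kappa^*+O(\gamma)$, independent of $F$, such that for all $x,y\in\mathcal X$,
$$\Psi_F(y)\le J_\gamma\Psi_F(x)+\langle g(x),y-x\rangle.$$

Its proof compares $y$ with $\sigma x$ at every scale and integrates by parts over the scales. Gradient ascent makes the inner product small on average. The expected output value then lies between about $\kappa^*\Psi_F^*$ and $\Psi_F^*$. A perturbation changes $\Psi_F^*$ by at most its own size, and Theorem 2 follows.

## VI. Conclusion

Under a vanishing perturbation, an efficient summarizer for general DR-submodular objectives can be forced to lose essentially a $1-\kappa^*\approx0.185$ fraction of its clean utility. No larger loss can be forced on all constant-factor summarizers.

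The lower bound is a worst-case statement in the oracle model. The defense approaches $\kappa^*$ by accepting a small constant ratio. If the ratio must be $1-1/e$, the best retained fraction lies between $1-1/e$ and $\kappa^*$, and we do not determine it.

## Appendix

### A. Proofs for Section IV

**Proof of Lemma 1.** The first piece of (3) is a concave increasing function of a positive linear form. Its gradient is therefore non-negative and its Hessian is entrywise non-positive. On the second piece, where $v\le u$,
$$G_v=C\beta u^{\beta-1}>0,\qquad G_u=C\beta u^{\beta-2}\big((2-\beta)u-(1-\beta)v\big)>0,$$
$$G_{vv}=0,\qquad G_{uv}=-C\beta(1-\beta)u^{\beta-2}\le0,$$
$$G_{uu}=-C\beta(1-\beta)(2-\beta)u^{\beta-3}(u-v)\le0.$$

On the ray $v=aKu$ both pieces equal $(1+a)^\beta u^\beta$, because $(2-\beta)/K+\beta a=1+a$. Both have $G_v=C\beta u^{\beta-1}$ there. Their $u$-derivatives then agree by Euler's identity $uG_u+vG_v=\beta G$. On the diagonal, $G_u=G_v$, so the symmetric extension is continuously differentiable there too.

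The gradient is thus continuous away from the origin and non-increasing on each piece, hence non-increasing throughout. Continuity at the origin follows from homogeneity. Diminishing returns give $G(u+h,v)-G(u,v)\le G(h,0)=h^\beta$. ∎

**Proof of Lemma 2.** The choice of parameters gives
$$\theta^\beta\le\omega,\qquad\theta\ge2kK^T\ge2k\Gamma^T.\tag{6}$$

(a) The maps $U_{t,s}\ge\theta$ and $V_{t,s}\ge0$ are affine with non-negative coefficients. By Lemma 1, the argument of $\chi$ in $F_{t,s}$ vanishes at $0$ and has a non-negative, non-increasing gradient. The same holds for $H_s$. Composing with the concave non-decreasing function $\chi$ preserves these properties, and $\chi\le2B$.

In both functions the argument of $\chi$ is at least $\omega|x|/k$. Any $k$ items therefore have value at least $\chi(\omega)=\omega$. Every partial derivative is at most its value at $0$, which is at most
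$$\beta\theta^{\beta-1}K^{r+T}+\omega/k\le\theta^\beta/L+\omega/k\le\omega.$$

(b) If $|x|\ge2k\Gamma^T$, both arguments of $\chi$ are at least $2B$, and the two values coincide. Otherwise $|x|\le\theta$ by (6). Let $u=V_{t,t-1}(x)$ and $v=V_{t,t}(x)$. Items of level $0$ have weight $1$, so
$$U_{t,t}(x)=u+h_1,\qquad U_{t,t-1}(x)=v+h_2,\qquad0\le h_1,h_2\le\theta+|x|\le2\theta.$$
By Lemma 1 and symmetry, both $G(u+h_1,v)$ and $G(v+h_2,u)$ lie in $[G(u,v),\,G(u,v)+(2\theta)^\beta]$. The claim follows because $\chi$ is $1$-Lipschitz and $(2\theta)^\beta=\delta\omega$.

(c) Condition on the vector $c^s$, which determines $H_s$. Let $\xi_i$ indicate that item $i$ appears in $V_{t,s}$. The $\xi_i$ are conditionally independent, and each has mean at most $\rho$:

- If $c_i^s=K^j$ with $j<s$, then $\ell_i\in\{j,j+1\}$ and the mean is $\rho/(1+\rho)$.
- If $c_i^s=K^s$, the mean is $\rho$ when $t=s+1$ and $0$ when $t=s$.
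- If $c_i^s=0$, then $\xi_i=0$.

Fix $x\in[0,1]^n$. Put $W=\langle c^s,x\rangle$, $D=K^{r+T}$ and
$$Y=V_{t,s}(x)/K=\sum_i\xi_ic_i^sx_i.$$
We have $c_i^sx_i\le D$, and $e^y-1\le2y$ on $[0,1]$. Hence $\mathbb E e^{Y/D}\le e^{2\rho W/D}=e^{aW/(2D)}$, and Markov's inequality gives
$$\Pr\big[Y\ge a(\theta+W)/2\big]\le e^{-a\theta/(2D)}=e^{-aL/2}.$$
Outside this event, (4) gives $U_{t,s}(x)=\theta+W-Y>(\theta+W)/2$, so $V_{t,s}(x)<aKU_{t,s}(x)$. Then $F_{t,s}=H_s$ in a neighborhood of $x$, and their values and gradients at $x$ agree.

Now also fix the coins of $A$. Its run on $H_s$ determines at most $Q+1$ points, namely the queries and the output. With conditional probability at least $1-p$, the two functions agree near all of these points. In that case the two runs are identical and have the same value. Otherwise their values differ by at most $2B$. ∎

**Proof of Theorem 1.** By Lemma 2(a,b), every pair returned by Algorithm 1 is $\delta$-admissible. Let $A$ have ratio $\alpha$ and make at most $Q$ queries. We first show that if $\alpha(\Gamma/\Lambda)^T\ge4$, then
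$$\mathbb E F(A(F^{\rm att}))\le\Big(\frac1\Lambda+\frac{\delta+4\Gamma^Tp}{\alpha}\Big)\,\mathbb E F(A(F)).\tag{7}$$

Let $h_s=\mathbb E H_s(A(H_s))$. Since $c_i^r\le K^r$, we have $h_r\le(kK^r)^\beta+\omega=2\omega$.

The number of items of level at least $r+T$ is binomial with mean at least $2k$. It is therefore at least $k$ with probability at least $1/2$. In that event, (6) gives
$$\mathrm{OPT}(H_{r+T})\ge\chi\big((kK^{r+T})^\beta-\theta^\beta+\omega\big)\ge B.$$
Hence $h_{r+T}\ge\alpha\Gamma^T\omega/2\ge\Lambda^Th_r$. Shifting the index of summation,
$$\sum_{t=r+1}^{r+T}\frac{h_{t-1}}{\Lambda^t}=\frac1\Lambda\Big(\sum_{t=r+1}^{r+T}\frac{h_t}{\Lambda^t}+\frac{h_r}{\Lambda^r}-\frac{h_{r+T}}{\Lambda^{r+T}}\Big)\le\frac1\Lambda\sum_{t=r+1}^{r+T}\frac{h_t}{\Lambda^t}.$$
So $\mathbb E h_{t-1}\le\Lambda^{-1}\mathbb E h_t$ for the random $t$ of Algorithm 1. By Lemma 2(b,c),
$$\mathbb E F(A(F^{\rm att}))\le\mathbb E h_{t-1}+2Bp+\delta\omega\le\Lambda^{-1}\,\mathbb E F(A(F))+(\delta+4\Gamma^Tp)\,\omega.$$
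Since $\mathbb E F(A(F))\ge\alpha\omega$, inequality (7) follows.

It remains to choose the parameters. Take $\beta=\beta^*$. As $a\to0$ we have $\Gamma\to1/\kappa^*$, so we can fix $a$ and $\Lambda\in(1,\Gamma)$ with $1/\Lambda\le\kappa^*+\zeta/2$. Set $L=K^T$ and $k=\lceil K^{3T}\rceil$. Then $r=3T+O(1)$ and $2k\rho^{-(r+T)}=e^{\Theta(T)}$.

Given $n$, take the largest $T$ with $2k\rho^{-(r+T)}\le n$. Then $T=\Theta(\log n)$, and each of $L$, $1/\delta$ and $(\Gamma/\Lambda)^T$ is $n^{\Omega(1)}$. Let $\alpha=n^{-c}$ and $Q=\exp(n^c)$, with $c>0$ sufficiently small. For large $n$ we get
$$\delta\le n^{-c},\qquad\alpha(\Gamma/\Lambda)^T\ge4,\qquad(\delta+4\Gamma^Tp)/\alpha\le\zeta/2.$$
Now (7) proves the theorem. ∎

**Proof of Corollary 2.** Take $\beta=1-\varepsilon/2$, $a=1/2$ and $\Lambda=\sqrt\Gamma$. Choose a constant $T$ with $\alpha(\Gamma/\Lambda)^T\ge4$. Let $L=\ln^2k$ and $n=\lceil2k\rho^{-(r+T)}\rceil=k^{O(1)}$.

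For large $k$ we have $\delta\le k^{-1+\varepsilon}$. Also $p\to0$, because $Q=k^{O(1)}$. By (7), some pair in the support has retention at most $1/\Lambda+o(1)$. On this pair the loss is at least $(1-1/\Lambda-o(1))\,\alpha\,\mathrm{OPT}(F)$. ∎

### B. Proofs for Section V

**Auxiliary bounds.** Let $x\in[0,1]^n$ and $s>0$. We have $\mathbf 1-e^{-sx}\ge(1-e^{-s})x$ and $\mathbf 1-e^{-x}\le x$. Both $F$ and $P$ are monotone, concave along rays, and zero at the origin. Therefore
$$(1-e^{-s})F(x)\le P(sx)\le\max\{1,s\}P(x)\le\max\{1,s\}F(x).$$
This shows that the probability in Step 4 is at most $1$. Integrating against $w$ gives
$$\alpha_\gamma F(x)\le\Psi_F(x)\le F(x).\tag{8}$$

Next, $\pi(z)\le C_\gamma e^{-\gamma|z|}$, so $C_\gamma$ is well defined and $C_\gamma\ge\gamma/2$. On $[0,1]$ we have $w\ge C_\gamma(1+e)^{-3/\gamma}$. Hence $\alpha_\gamma\ge2^{-O(1/\gamma)}$. Finally, $\int w\le1$ implies
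$$|\Psi_F^*-\Psi_{F^{\rm att}}^*|\le\|F-F^{\rm att}\|_\infty.\tag{9}$$

**Proof of Lemma 3.** Fix $x$ and $y$, and define
$$\varphi(z)=P(\sigma e^zx),\qquad\psi(z)=P\big(e^z(\sigma x+y)\big),\qquad d(z)=e^z\langle\nabla P(\sigma e^zx),y\rangle.$$
Monotonicity and (1) give
$$0\le\psi-\varphi\le d.\tag{10}$$
Write $\nabla_z=\nabla P(e^z(\sigma x+y))$, so that $\psi'=e^z\langle\nabla_z,\sigma x+y\rangle$. By (1), and because $\nabla P$ is non-increasing,
$$P(e^zy)\le\psi-e^z\langle\nabla_z,\sigma x\rangle=\psi-\psi'+e^z\langle\nabla_z,y\rangle\le\psi-\psi'+d.\tag{11}$$

The functions $\varphi$ and $\psi$ are bounded, and $\varphi',\psi',d$ are $O(e^z)$. Also, $w$ vanishes at $\pm\infty$. So all integrals below converge and all boundary terms vanish.

Integrate (11) against $w$ and use $w'=-bw$:
$$\Psi_F(y)\le\int\big[(1-b)\psi+d\big]w\le\int\big[(1-b)\varphi+(2+\gamma-b)d\big]w.$$
The second inequality uses (10) and $1+\gamma-b>0$. Next substitute
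$$d=\varphi'/\sigma+e^z\langle\nabla P(\sigma e^zx),y-x\rangle.$$
A second integration by parts gives
$$\int(2+\gamma-b)\varphi'w=\int\big[b'+b(2+\gamma-b)\big]\varphi w.$$
Put $q(\tau)=1-\tau+\tau(2-\tau)/\sigma$. By (5) we have $b'+\gamma b\le3\gamma$. Since $\sigma>1$, we obtain
$$\Psi_F(y)\le\int\big(q(b(z))+3\gamma\big)\varphi(z)w(z)\,dz+\langle g(x),y-x\rangle.\tag{12}$$

A change of variable shows that $\Psi_F(x)=\int\varphi(z)\,w(z+\ln\sigma)\,dz$. By (5) and $\ln\sigma<1$,
$$\frac{w(z)}{w(z+\ln\sigma)}=\exp\Big(\int_z^{z+\ln\sigma}b\Big)\le\sigma^{b(z)+\gamma}.$$
Thus (12) gives the stated inequality with
$$J_\gamma=\max_{-\gamma\le\tau\le1+\gamma}\sigma^{\tau+\gamma}\big(q(\tau)+3\gamma\big)=\max_{0\le\tau\le1}\sigma^\tau q(\tau)+O(\gamma).$$

It remains to evaluate the last maximum. The function $q$ is concave and positive on $[0,1]$, so $\sigma^\tau q(\tau)$ is log-concave there. Since $\sigma=2-\beta^*$, we have $q(\beta^*)=1$ and $q'(\beta^*)=-\beta^*/\sigma$. The logarithmic derivative at $\beta^*$ is $\ln\sigma-\beta^*/\sigma$, which is zero by (2). The maximum is therefore $\sigma^{\beta^*}=1/\kappa^*$. ∎

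**Proof of Theorem 2.** If $M=0$, then $F\equiv0$ and (13) below is trivial. Assume $M>0$, and let $y\in\mathcal X$ maximize $\Psi_F$. Each coordinate of $g^j$ lies in $[0,4M]$. Projection does not increase distances, so
$$\|x^{j+1}-y\|^2\le\|x^j-y\|^2-2\eta\langle g^j,y-x^j\rangle+16\eta^2M^2n.$$
Sum over $j$, use $\|y\|^2\le n$, and take expectations:
$$\mathbb E\langle g(\bar x),y-\bar x\rangle\le\frac{4Mn}{\sqrt N}\le\gamma\alpha_\gamma\,\mathrm{OPT}(F)\le\gamma\Psi_F^*.$$
Here we used $M\le\mathrm{OPT}(F)$ and (8).

By Step 4, $\mathbb E F(A(F))=\mathbb E\Psi_F(\bar x)$. Put $\kappa_\gamma=(1-\gamma)/J_\gamma$, which is at most $1$. Lemma 3 now gives
$$\kappa_\gamma\Psi_F^*\le\mathbb E F(A(F))=\mathbb E\Psi_F(\bar x)\le\Psi_F^*.\tag{13}$$
Choose $\gamma=\Theta(\zeta)$ so that $\kappa_\gamma\ge\kappa^*-\zeta$. By (8), the ratio is at least $\kappa_\gamma\alpha_\gamma\ge2^{-O(1/\zeta)}$.

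Let $\Delta=\|F-F^{\rm att}\|_\infty$. Apply (13) to both functions and use (9):
$$\mathbb E F(A(F^{\rm att}))\ge\kappa_\gamma\Psi^*_{F^{\rm att}}-\Delta\ge\kappa_\gamma\Psi_F^*-2\Delta\ge\kappa_\gamma\,\mathbb E F(A(F))-2\Delta.$$
The algorithm makes $N+3$ queries and $N$ projections. ∎

**Proof of Corollary 3.** Theorem 1 and averaging give the upper bound. For the lower bound, let $\alpha$ be the ratio in Theorem 2. On a $\delta_n$-admissible pair, the additive term in that theorem is at most $(2\delta_n/\alpha)\,\mathbb E F(A(F))$. So Algorithm 2 retains $\kappa^*-\zeta$. ∎

**Proof of Corollary 4.** *Attack.* Restrict all functions to $\{0,1\}^n$. The restrictions are monotone submodular, hence $m$-weakly monotone for every $m$. Every lower bound on an optimum in Appendix A was witnessed by a set of $k$ items. The proof of Theorem 1 therefore applies unchanged.

*Defense.* Use the standard monotonization $f^\downarrow(S)=\min_{S'\supseteq S}f(S')$. It is monotone. It is also submodular, as one sees by taking the union and intersection of two minimizers. It satisfies $mf\le f^\downarrow\le f$, and the map $f\mapsto f^\downarrow$ does not increase uniform distances. Each value is computable in polynomial time by submodular minimization [21].

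Let $F$ be the multilinear extension of $f^\downarrow$. By pipage rounding [22], its maximum over $\mathcal X_k$ equals $\max_{|S|\le k}f^\downarrow(S)$. Run Steps 1–3 on $F$, replacing gradients by sampled marginals. These are unbiased and lie in $[0,M]$, so the bounds on $\mathbb E\Psi_F(\bar x)$ in (13) still hold.

The value $\Psi_F(\bar x)$ is the mean of $f^\downarrow(R)/\max\{1,e^z\}$. Here $z\sim\pi$, and $R$ contains each $i$ independently with probability $1-\exp(-e^z\bar x_i)$. These samples lie in $[0,nM]$. The average $Z$ of $N$ samples therefore satisfies
$$\mathbb E|Z-\Psi_F(\bar x)|\le nM/\sqrt N\le\gamma\Psi_F^*.$$

Let $S$ be the greedy set of size $k$ for $f^\downarrow$. By [2] and (8), $f(S)\ge\mathrm{OPT}(F)/2\ge\Psi_F^*/2$. Return $S$ with probability $\min\{1,Z/(2f(S))\}$, and return $\emptyset$ otherwise. The expected value is $\mathbb E\min\{f(S),Z/2\}$, which lies in
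$$\big[(\kappa_\gamma-\gamma)\Psi_F^*/2,\ (1+\gamma)\Psi_F^*/2\big].$$
Use this in place of (13). The proof of Theorem 2 then gives the factor $(\kappa_\gamma-\gamma)/(1+\gamma)=\kappa^*-O(\gamma)$, and ratio at least $m\alpha_\gamma(\kappa_\gamma-\gamma)/2$. ∎
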